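# Subset bounds on the worst-case GMRES for normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonsingular normal matrix with $n$ distinct eigenvalues, and let $1\le i\le n-1$. Liesen and Tichý bounded the worst-case GMRES residual norm in step $i$ from below by an explicit expression in $i+1$ eigenvalues. They proved that this bound is accurate to within the factor $\sqrt{(i+1)(n-i)}$, and conjectured that $4/\pi$ suffices. We reduce the proven factor to $1.13\,m^{2/5}$, where $m=\min\{i+1,n-i\}$. We also show that a power of $m$ cannot be avoided: for every $n$ and $i$, a factor of at least $0.82\,m^{0.1357}$ is needed for some real normal matrix. The conjecture is therefore false with any constant, and the value $4/\pi$ fails already for nine eigenvalues. For eigenvalues on a circle or a line, and in particular for all unitary matrices, we prove the conjecture with the constant $4/\pi$. The best exponent for general spectra remains open.

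**Key words:** GMRES, worst-case convergence, normal matrices, min-max problem, positive definite kernels

**AMS subject classification:** 65F10, 15A06, 30E10, 41A50

## 1 Introduction

For a normal matrix, the worst-case behavior of GMRES [15] depends only on the eigenvalues. Let $A$ be nonsingular and normal, with a spectrum $L$ consisting of $n$ distinct points. Write $\pi_i$ for the set of polynomials $p$ of degree at most $i$ with $p(0)=1$, and put

$$
M_i^S\equiv\min_{p\in\pi_i}\max_{\lambda\in S}|p(\lambda)|,\qquad S\subseteq L .
$$

The largest residual norm in step $i$, over all initial residuals of unit norm, equals $M_i^L$ [8, 11]. In general no explicit formula for this number is available.

Liesen and Tichý [12] evaluated $M_i^S$ for sets $S$ of exactly $i+1$ points. This gives the explicit lower bound

$$
B_i^L\equiv\max_{S\subseteq L,\ |S|=i+1}M_i^S\ \le\ M_i^L .
$$

For real spectra the two sides agree; see also the earlier work of Greenbaum [7]. For complex spectra, a maximal volume argument related to that of Ipsen [9] yields [12, Theorem 3.2]

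$$
M_i^L\le\sqrt{(i+1)(n-i)}\;B_i^L . \tag{1.1}
$$

Liesen and Tichý conjectured that the factor in (1.1) can be replaced by $4/\pi$, and showed that no smaller constant is possible. In [13] they verified the conjecture for the roots of unity in several iteration steps. We know of no later publication that improves (1.1) for general $i$.

In this paper we show that the best factor lies between two positive powers of

$$
m\equiv\min\{i+1,\,n-i\}.
$$

More precisely, for all $1\le i\le n-1$ we prove that

$$
0.82\,m^{\gamma}\ \le\ \sup_{|L|=n}\frac{M_i^L}{B_i^L}\ \le\ 1.13\,m^{2/5},
\qquad \gamma=\log_4\frac{1+\sqrt2}{2}=0.1357\ldots \tag{1.2}
$$

The factor in (1.1) is at least $\max\{m,\sqrt n\}$, whereas the upper bound in (1.2) stays bounded for fixed $i$ as $n$ grows. The lower bound refutes the conjecture for every constant. We then prove that the conjecture does hold, in every step, when the eigenvalues lie on a circle or a line. This covers three of the four spectra tested numerically in [12].

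Our approach is to pass to a dual problem, in which the zeros of a polynomial have to be moved to prescribed nodes. For $i=n-2$ there is a single zero, and the dual problem is a weighted form of the star Steiner ratio problem of Fekete and Meijer [5]. For that problem the bound $1.3631$ of Dumitrescu, Tóth and Xu [4] is better than the value $7/5$ obtained below; our concern is the growth with the number of zeros. A least squares estimate in our dual problem would give the exponent $1/2$, in analogy with subset selection by volume sampling [2]. To get below $1/2$ we combine the radial isotropic position of Barthe and Forster [1, 6] with a positive definite kernel, a device familiar from linear programming bounds for spherical codes.

Section 2 collects the tools, and Section 3 contains the main results. Section 4 gives examples, and Section 5 discusses what remains open. An elementary inequality is proved in the Appendix. Rounding errors are not considered.

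## 2 Basic concepts

Let $L=\{\lambda_1,\dots,\lambda_n\}$ consist of distinct nonzero complex numbers, and let $1\le i\le n-1$. We use two known facts. First, by [12, Theorem 3.1],

$$
M_i^S=\Bigg(\sum_{\lambda\in S}\ \prod_{\mu\in S\setminus\{\lambda\}}\frac{|\mu|}{|\mu-\lambda|}\Bigg)^{-1}
\qquad\text{if } |S|=i+1. \tag{2.1}
$$

Second, there is a subset $L'\subseteq L$ of at most $2i+1$ points with $M_i^{L'}=M_i^L$; see [3, Chapter 3, Corollary 2.5] and [14]. Since $\min\{n,2i+1\}=i+m$, we may enlarge $L'$ so that

$$
|L'|=i+m,\qquad M_i^{L'}=M_i^L. \tag{2.2}
$$

### 2.1 The dual problem

Consider distinct nodes $Z=\{z_1,\dots,z_n\}$ with weights $w_j>0$, and put

$$
\|q\|_w\equiv\sum_{j=1}^n w_j|q(z_j)|,\qquad q_T(z)\equiv\prod_{x\in T}(z-x)\quad (T\subseteq Z).
$$

For $0\le d\le n-1$ define the positive numbers

$$
E_d\equiv\min_{q\text{ monic},\ \deg q=d}\|q\|_w,\qquad F_d\equiv\min_{T\subseteq Z,\ |T|=d}\|q_T\|_w .
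$$

The ratio $F_d/E_d$ is unchanged if the weights are multiplied by a common factor, or if the nodes are subjected to a map $z\mapsto\alpha z+\beta$ with $\alpha\ne0$.

**Lemma 2.1.** *Let $d=n-1-i$, $z_j=1/\lambda_j$ and $w_j=|z_j|^i/|q_Z'(z_j)|$. For every $S\subseteq L$ with $|S|\ge i+1$,*

$$
1/M_i^S=\min\big\{\|q\|_w:\ q\text{ monic of degree }d,\ \ q(z_j)=0\text{ whenever }\lambda_j\notin S\big\}.
$$

*In particular, $M_i^L/B_i^L=F_d/E_d$.*

*Proof.* Equip the polynomials of degree at most $i$ with the maximum norm on $S$. The functional $p\mapsto p(0)$ then has norm $1/M_i^S$. By the Hahn–Banach theorem, this norm is the minimum of $\sum_j|c_j|$ over all $c\in\mathbb C^n$ that vanish outside $S$ and satisfy

$$
\sum_{j=1}^n c_j\lambda_j^k=\delta_{k0},\qquad k=0,\dots,i. \tag{2.3}
$$

For a monic $q$ of degree $d$, set $c_j=z_j^i\,q(z_j)/q_Z'(z_j)$. By Lagrange interpolation, the sum in (2.3) is the coefficient of $z^{n-1}$ in $z^{i-k}q(z)$, so (2.3) holds. These vectors $c$ form an affine space of dimension $d=n-(i+1)$, and hence are all the solutions of (2.3). Finally, $|c_j|=w_j|q(z_j)|$. □

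### 2.2 Radial isotropic position

The next lemma is a variant of the theorem of Barthe and Forster [1, 6], and the proof follows their variational approach.

**Lemma 2.2.** *Let $u_1,\dots,u_N\in\mathbb C^d$, $N\ge d\ge1$, be such that any $d$ of them are linearly independent. Let $\nu_1,\dots,\nu_N>0$ have sum $\mu$. Then there is a matrix $G$ with $d$ columns such that, with $v_j=Gu_j$, the set $J=\{j:v_j\ne0\}$ is nonempty and*

$$
\sum_{j\in J}\nu_j\,\frac{v_jv_j^H}{\|v_j\|^2}\ \preceq\ \frac{\mu}{d}\,I. \tag{2.4}
$$

*Proof.* We use induction on $d$. For $d=1$ take $G=1$.

Let $d\ge2$, and suppose first that some $\nu_k\ge\mu/d$. Apply a linear map onto $\mathbb C^{d-1}$ whose kernel is spanned by $u_k$. Any $d-1$ images of the remaining vectors are independent, and their total weight is at most $(d-1)\mu/d$. The induction hypothesis gives (2.4).

Otherwise the numbers $\tau_j=d\nu_j/\mu$ lie in $(0,1)$ and have sum $d$. For $s\in\mathbb R^N$ put

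$$
H(s)=\sum_j e^{s_j}u_ju_j^H,\qquad \phi(s)=\log\det H(s)-\sum_j\tau_js_j .
$$

Adding a constant to all $s_j$ does not change $\phi$. Order the indices so that $s_1\ge\dots\ge s_N$. The Cauchy–Binet formula gives, with a constant $c$ independent of $s$,

$$
\phi(s)\ge c+\sum_{j\le d}(1-\tau_j)(s_j-s_d)+\sum_{j>d}\tau_j(s_d-s_j)\ge c+\eta\,(s_1-s_N),
$$

where $\eta=\min_j\min\{\tau_j,1-\tau_j\}>0$. Thus $\phi$ attains its minimum. At a minimizer, $e^{s_j}u_j^HH^{-1}u_j=\tau_j$ for all $j$. With $G=H^{-1/2}$ we obtain

$$
\sum_j\tau_j\frac{v_jv_j^H}{\|v_j\|^2}=\sum_je^{s_j}v_jv_j^H=I,
$$

which is (2.4) with equality. □

## 3 Worst-case residual norm

We first bound the effect of removing one eigenvalue, and iterate this bound to obtain the upper estimate in (1.2). We then prove the lower estimate, and finally treat eigenvalues on a circle or a line.

### 3.1 Removing one eigenvalue

Define

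$$
\psi(\zeta)\equiv|1-\zeta|-1+\operatorname{Re}\zeta .
$$

Note that $\psi(0)=0$ and $\psi(\bar\zeta)=\psi(\zeta)$. Proposition A.1 in the Appendix shows that, for $a,a'>0$ and $|\sigma|^2\le aa'$,

$$
a^2\psi\Big(\frac\sigma a\Big)+a'^2\psi\Big(\frac\sigma{a'}\Big)
+\frac15\operatorname{Re}\frac{\sigma^2}{1-\frac{6\sigma}{5(a+a')}}
\ \le\ \frac25\,(a^2+a'^2)\,\frac{|\sigma|^2}{aa'} . \tag{3.1}
$$

**Theorem 3.1.** *If $|L|=i+1+d$ with $d\ge1$, then there is a $\lambda\in L$ such that*

$$
M_i^L\le\Big(1+\frac{2}{5d}\Big)M_i^{L\setminus\{\lambda\}} .
$$

*Proof.* Use the nodes and weights of Lemma 2.1, and let $q$ be monic of degree $d$ with $\|q\|_w=E_d$. By that lemma, it suffices to find a monic polynomial of degree $d$ that vanishes at some node and has norm at most $(1+\frac2{5d})E_d$. We may therefore assume that $q$ vanishes at no node. Put

$$
\nu_j=\frac{w_j|q(z_j)|}{E_d},\qquad u_j=\frac1{q(z_j)}\,[1,z_j,\dots,z_j^{d-1}]^T .
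$$

Then $\sum_j\nu_j=1$, and any $d$ of the $u_j$ are independent.

For each $y\in\mathbb C^d$ there is a monic polynomial $\tilde q_y$ of degree $d$ with $\tilde q_y(z_j)=q(z_j)(1-y^Hu_j)$ for all $j$. The function $\|\tilde q_y\|_w/E_d=\sum_j\nu_j|1-y^Hu_j|$ is minimal at $y=0$ and real differentiable there. Hence $\sum_j\nu_ju_j=0$, and consequently

$$
\frac{\|\tilde q_y\|_w}{E_d}=1+\sum_j\nu_j\,\psi(y^Hu_j). \tag{3.2}
$$

Take $G$, $v_j$ and $J$ from Lemma 2.2, and write $a_k=\|v_k\|^2$ and $\sigma_{kj}=v_k^Hv_j$. For $k\in J$, the choice $y=G^Hv_k/a_k$ gives $y^Hu_j=\sigma_{kj}/a_k$. Thus $\tilde q_y(z_k)=0$, and the right hand side of (3.2) equals $1+\theta_k$, where

$$
\theta_k=\sum_{j\in J}\nu_j\,\psi(\sigma_{kj}/a_k).
$$

It remains to show that $\theta_k\le 2/(5d)$ for some $k\in J$.

The Gram matrix $[\sigma_{kj}]$ and the Cauchy matrix $[1/(a_k+a_j)]$, indexed by $J$, are positive semidefinite. Since $|\sigma_{kj}|\le(a_k+a_j)/2$, we can expand

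$$
K_{kj}\equiv\frac{\sigma_{kj}^2}{1-\frac{6\sigma_{kj}}{5(a_k+a_j)}}
=\sum_{r=0}^\infty\Big(\frac65\Big)^r\frac{\sigma_{kj}^{\,r+2}}{(a_k+a_j)^r}.
$$

By the Schur product theorem, $[K_{kj}]$ is positive semidefinite. In particular, $\sum_{k,j}\nu_k\nu_jK_{kj}\ge0$.

Now apply (3.1) with $(a,a',\sigma)=(a_k,a_j,\sigma_{kj})$, multiply by $\nu_k\nu_j$, and sum over $k,j\in J$. The terms with $K_{kj}$ have a nonnegative sum and can be dropped. By symmetry in $k$ and $j$, and then by (2.4),

$$
2\sum_{k\in J}\nu_ka_k^2\,\theta_k
\ \le\ \frac45\sum_{k\in J}\nu_ka_k^2\sum_{j\in J}\nu_j\frac{|\sigma_{kj}|^2}{a_ka_j}
\ \le\ \frac4{5d}\sum_{k\in J}\nu_ka_k^2 .
$$

Hence some $\theta_k$ is at most $2/(5d)$. □

### 3.2 An upper bound for general spectra

**Theorem 3.2.** *Let $L$ consist of $n$ distinct nonzero complex numbers, let $1\le i\le n-1$, and let $m=\min\{i+1,n-i\}$. Then*

$$
M_i^L\ \le\ \prod_{d=1}^{m-1}\Big(1+\frac2{5d}\Big)\,B_i^L\ \le\ 1.13\,m^{2/5}\,B_i^L. \tag{3.3}
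$$

*More generally, for each integer $0\le s\le m-1$ there is a set $S\subseteq L$ of $i+1+s$ points with*

$$
M_i^L\ \le\ \prod_{d=s+1}^{m-1}\Big(1+\frac2{5d}\Big)\,M_i^S\ \le\ 1.13\,\Big(\frac m{s+1}\Big)^{2/5}M_i^S. \tag{3.4}
$$

*Proof.* Start from the set $L'$ in (2.2), and apply Theorem 3.1 successively with $d=m-1,\dots,s+1$. This proves the first inequality in (3.4).

To estimate the product, let $g(k)=\Gamma(k+2/5)/(k^{2/5}\Gamma(k))$. Bernoulli's inequality gives

$$
\frac{g(k+1)}{g(k)}=\frac{1+2/(5k)}{(1+1/k)^{2/5}}\ge1,
$$

and $g(k)\to1$ as $k\to\infty$. Hence $\Gamma(7/5)\le g(k)\le1$ for all integers $k\ge1$. The product in (3.4) equals

$$
\Big(\frac m{s+1}\Big)^{2/5}\frac{g(m)}{g(s+1)},
$$

and $1/\Gamma(7/5)<1.13$. The choice $s=0$ gives (3.3). □

**Remark 3.1.** Since $(1+\frac2{5d})^2<1+\frac1d$, the product in (3.3) never exceeds $\sqrt m$. Thus (3.3) improves (1.1) for every $n$ and $i$. For comparison, combining (1.1) with (2.2) gives only the factor $\sqrt{(i+1)m}$.

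### 3.3 No constant factor suffices

The idea is that the losses caused by regular polygons multiply when the polygons are nested.

In this subsection a finite set $Z$ always carries the weights $w_Z(z)=1/|q_Z'(z)|$. We write $E_d(Z)$ and $F_d(Z)$ for the corresponding minima, and $R_d(Z)=F_d(Z)/E_d(Z)$.

For small $\tau>0$ let $L_\tau=\{(1+\tau z)^{-1}:z\in Z\}$. Up to a common factor, the weights in Lemma 2.1 for $L_\tau$ are $|1+\tau z|^i\,w_Z(z)$. Therefore

$$
\lim_{\tau\to0}\frac{M_i^{L_\tau}}{B_i^{L_\tau}}=R_d(Z),\qquad i=|Z|-1-d\ge1. \tag{3.5}
$$

For $N\ge3$, let $U$ be the set of $N$th roots of unity, and put

$$
\rho_N=\frac1N\sum_{\zeta\in U}|\zeta-1| .
$$

In particular, $\rho_3=2/\sqrt3$ and $\rho_4=(1+\sqrt2)/2$.

**Lemma 3.3.** *Let $Y$ have $K$ points, let $0\le e\le K-1$, and let $Z_\varepsilon=\{\zeta+\varepsilon y:\zeta\in U,\ y\in Y\}$. Then*

$$
\liminf_{\varepsilon\downarrow0}R_{Ne+1}(Z_\varepsilon)\ge\rho_N\,R_e(Y).
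$$

*Proof.* We have $\prod_{\zeta'\ne\zeta}|\zeta-\zeta'|=N$ for each $\zeta\in U$. Hence the weight of the node $\zeta+\varepsilon y$ is

$$
\varepsilon^{1-K}N^{-K}w_Y(y)\,(1+o(1)).
$$

Put $\kappa=\varepsilon^{1-K+e}N^{e-K}$.

Let $f$ be a monic polynomial that attains $E_e(Y)$. The polynomial

$$
q(z)=z\prod_{\zeta\in U}\varepsilon^e f\Big(\frac{z-\zeta}\varepsilon\Big)
$$

is monic of degree $Ne+1$, and $|q(\zeta+\varepsilon y)|=\varepsilon^eN^e|f(y)|(1+o(1))$. Thus

$$
E_{Ne+1}(Z_\varepsilon)\le\kappa\,\big(N E_e(Y)+o(1)\big). \tag{3.6}
$$

A set $T\subseteq Z_\varepsilon$ of $Ne+1$ nodes is described by sets $T_\zeta\subseteq Y$, one for each cluster. There are finitely many such descriptions, so we can examine each one separately as $\varepsilon\to0$. We have

$$
|q_T(\zeta+\varepsilon y)|=\varepsilon^{|T_\zeta|}\,|q_{T_\zeta}(y)|\prod_{\zeta'\ne\zeta}|\zeta-\zeta'|^{|T_{\zeta'}|}\,(1+o(1)).
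$$

If some $|T_\zeta|<e$, then any $y\notin T_\zeta$ shows that $\|q_T\|_w/\kappa\to\infty$.

Otherwise exactly one cluster $\zeta_0$ contains $e+1$ points of $T$, and all others contain $e$. Each cluster $\zeta\ne\zeta_0$ then contributes at least $\kappa\,|\zeta-\zeta_0|\,(F_e(Y)+o(1))$ to $\|q_T\|_w$. It follows that

$$
F_{Ne+1}(Z_\varepsilon)\ge\kappa\,\big(N\rho_NF_e(Y)+o(1)\big).
$$

Division by (3.6) completes the proof. □

The following lemma allows us to reach all values of $n$ and $i$.

**Lemma 3.4.**

(a) *If $0\le d\le|Z|-2$, then $\liminf_{x\to+\infty}R_d(Z\cup\{x\})\ge R_d(Z)$.*

(b) *If $1\le i\le|L|-1$, $\lambda\in L$ and $\tilde L=L\cup\{\tilde\lambda\}$, then $\liminf_{\tilde\lambda\to\lambda}M_i^{\tilde L}/B_i^{\tilde L}\ge M_i^L/B_i^L$.*

*Proof.* (a) The old weights are multiplied by $x^{-1}(1+o(1))$, and the new node has weight $O(x^{-|Z|})$. A fixed polynomial of degree $d\le|Z|-2$ therefore receives the contribution $O(x^{-2})$ from the new node. Hence $E_d(Z\cup\{x\})\le x^{-1}(E_d(Z)+o(1))$.

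If $x\notin T$, the new norm of $q_T$ is at least $x^{-1}(F_d(Z)+o(1))$. If $x\in T$, the factor $z-x$ keeps this norm bounded away from zero. This proves (a).

(b) Clearly $M_i^{\tilde L}\ge M_i^L$. Let $S\subseteq\tilde L$ have $i+1$ points. If $S$ contains both $\lambda$ and $\tilde\lambda$, then $M_i^S\to0$ by (2.1). Otherwise (2.1) shows that $M_i^S$ converges to a number that is at most $B_i^L$. □

**Theorem 3.5.** *Let $1\le i\le n-1$, $m=\min\{i+1,n-i\}$, $\gamma=\log_4\rho_4$ and $\delta>0$. There is a nonsingular real normal $n\times n$ matrix $A$ with $n$ distinct eigenvalues and $\|A-I\|<\delta$ whose spectrum $L$ satisfies*

$$
M_i^L\ \ge\ \rho_4^{-1}\,m^\gamma\,B_i^L\ \ge\ 0.82\,m^\gamma\,B_i^L .
$$

*Proof.* Let $t=\lfloor\log_4m\rfloor$, so that $\rho_4^t>\rho_4^{-1}m^\gamma$. If $t=0$, any $n$ distinct real eigenvalues close to $1$ will do. Assume now that $t\ge1$.

Start with $Y=\{0\}$ and $e=0$, for which $R_0(Y)=1$. Apply Lemma 3.3 with $N=4$ a total of $t$ times, choosing each $\varepsilon$ sufficiently small. We obtain a set $Z$ of $4^t$ points with

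$$
R_d(Z)>\rho_4^{-1}m^\gamma,\qquad d=(4^t-1)/3 .
$$

This set is closed under complex conjugation and contains a real point. Moreover,

$$
1\le|Z|-1-d\le m-1\le i,\qquad d\le m-1\le n-1-i .
$$

Using Lemma 3.4(a), add real points to $Z$ one at a time until $|Z|=i+1+d$. By (3.5), for small $\tau$ the set $L_\tau$ lies within distance $\min\{\delta,1\}$ of $1$, and its ratio $M_i^{L_\tau}/B_i^{L_\tau}$ exceeds $\rho_4^{-1}m^\gamma$. Finally, using Lemma 3.4(b), add real points close to a real point of $L_\tau$ until there are $n$ points. All strict inequalities can be preserved in these finitely many steps.

The resulting set is closed under conjugation, so it is the spectrum of a real normal matrix. Also $\rho_4^{-1}=2(\sqrt2-1)>0.82$. □

Theorems 3.2 and 3.5 together prove (1.2).

### 3.4 Eigenvalues on a circle or a line

The proof below uses the polynomials $q+\beta q^*$, $|\beta|=1$, known from the theory of para-orthogonal polynomials [10].

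**Theorem 3.6.** *Let $L$ consist of $n$ distinct nonzero points on a circle or a line $\mathcal C$. Then*

$$
M_i^L\le\frac4\pi\,B_i^L,\qquad i=1,\dots,n-1 .
$$

*If $\mathcal C$ passes through the origin, then $M_i^L=B_i^L$.*

*Proof.* Use Lemma 2.1, and assume $d=n-1-i\ge1$, since the case $d=0$ is trivial. The nodes $z_j=1/\lambda_j$ lie on a line if $0\in\mathcal C$, and on a circle otherwise. After an affine change of variable, with the weights kept fixed, this curve is the real axis or the unit circle. Let $q$ attain $E_d$.

*Step 1: moving the zeros to the curve.* On the real axis, replacing each zero of $q$ by its real part does not increase $\|q\|_w$.

On the unit circle we may assume that all zeros of $q$ lie in the closed unit disk, because radial projection of an exterior zero decreases its distance to every node. Write $q=q_0q_1$ with monic factors, where $q_0$ has its zeros on the circle and $q_1$ has its $r$ zeros in the open disk. If $r=0$, there is nothing to do.

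For $r\ge1$, put $q_1^*(z)=z^r\,\overline{q_1(1/\bar z)}$. The modulus of the Blaschke product $q_1/q_1^*$ is less than, equal to, or greater than one according as $|z|$ is. Hence, for $|\beta|=1$, all zeros of

$$
Q_\beta=q_0\,(q_1+\beta q_1^*)
$$

lie on the unit circle. This polynomial has degree $d$ and leading coefficient $c_\beta=1+\beta\,\overline{q_1(0)}\ne0$.

Average over $\beta$ on the unit circle. The mean of $|1+\beta|$ is $4/\pi$, so the mean of $\|Q_\beta\|_w$ is $(4/\pi)E_d$. The mean of $|c_\beta|$ is at least one. Thus, for some $\beta$, the monic polynomial $Q_\beta/c_\beta$ has norm at most $(4/\pi)E_d$.

*Step 2: moving the zeros to distinct nodes.* Let $Q(z)=(z-x)P(z)$ be monic of degree $d$, with all zeros on the curve. Then

$$
\|Q\|_w=\sum_j b_j|z_j-x|,\qquad b_j=w_j|P(z_j)| .
$$

At least two of the $b_j$ are positive, since $n\ge d+1$.

Regard this sum as a function of $x$ on the curve, parameterized by arc length. It is concave between consecutive nodes with $b_j>0$: on the circle its terms are multiples of $\sin(\vartheta/2)$ with $0\le\vartheta\le2\pi$, and on the real axis they are affine. On the real axis it also increases as $x$ moves outward from the outermost such nodes. Its minimum is therefore attained at a node with $b_j>0$, that is, at a node that is not a zero of $P$.

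Move each of the $d$ zeros once in this way. The norm does not increase, and the zeros end at $d$ distinct nodes. Hence $F_d=E_d$ on the real axis, and $F_d\le(4/\pi)E_d$ on the circle. □

**Remark 3.2.** The constant $4/\pi$ is optimal, as the roots of unity with $i=n-2$ and $n\to\infty$ show [12, Proposition A.1]. The theorem applies to all nonsingular matrices $\alpha I+\beta W$ with $W$ unitary or hermitian and $\alpha,\beta\in\mathbb C$, where $n$ counts the distinct eigenvalues. For real spectra its last assertion is the classical equality recalled in the Introduction.

## 4 Examples

**Nine eigenvalues.** Two applications of Lemma 3.3 with $N=3$ give ratios whose lower limit is at least $\rho_3^2=4/3>4/\pi$. We make this explicit. Let $\omega$ be a primitive cube root of unity, $\varepsilon=10^{-3}$, and

$$
z_{jk}=\omega^j+\varepsilon\,\omega^k,\qquad \lambda_{jk}=(1+10^{-3}z_{jk})^{-1},\qquad j,k=0,1,2 .
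$$

Take $i=d=4$. As in (3.5), we work with the nodes $z_{jk}$ and weights proportional to $|1+10^{-3}z|^4/|q_Z'(z)|$. We compare $q(z)=z(z^3-1)$ with the polynomials $q_T$.

Distinct nodes in the same cluster are at distance exactly $\sqrt3\,\varepsilon$, and each node is at distance $\varepsilon$ from its cluster center. Replace the other quantities by nominal values: $\sqrt3$ for the distance from a node to a node or center of another cluster, and $1$ for $|z|$ and $|1+10^{-3}z|$. Each replacement has relative error less than $\eta=0.0012$. Each term of $\|q\|_w$ or $\|q_T\|_w$ contains at most $14$ such factors.

Normalize the common nominal weight to one. The nominal norms are then as follows.

- For $q$, each of the nine nodes contributes $3\varepsilon$, for a total of $27\varepsilon$.
- If $T$ meets all three clusters, then two clusters contain one point of $T$ each. Their four other nodes contribute $9\varepsilon$ each, for a total of at least $36\varepsilon$.
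- If $T$ misses a cluster, each node of that cluster contributes $9$.

Consequently,

$$
\frac{M_4^L}{B_4^L}\ \ge\ \frac43(1-\eta)^{28}\ >\ 1.28\ >\ \frac4\pi .
$$

**Size of the factors.** For $n=18$ and $i=8$, the factor in (1.1) is about $9.49$, while the product in (3.3) is less than $2.68$. For $n=10^6$ and $i=50$, the factor drops from more than $7000$ to less than $5.5$.

## 5 Concluding discussion

*1. Initial residuals with few components.* By [12, Theorem 3.1], the value $B_i^L$ is attained by an explicit initial residual with only $i+1$ nonzero eigenvector components. Theorem 3.2 shows that this residual realizes the worst case up to the factor $1.13\,(i+1)^{2/5}$, whatever the size of the matrix.

*2. What survives of the conjecture.* A constant factor is valid on circles and lines. It is also valid for arbitrary spectra if slightly larger subsets are allowed. For $0<\varepsilon<1$, the choice $s=\lfloor\varepsilon m\rfloor$ in (3.4) gives a subset of at most $(1+\varepsilon)(i+1)$ eigenvalues that determines $M_i^L$ to within the factor $1.13\,\varepsilon^{-2/5}$. Formula (2.1), however, does not apply to these larger subsets.

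*3. Open questions.* We have not closed the gap between the exponents $0.1357\ldots$ and $2/5$ in (1.2). Moreover, the spectra constructed in Theorem 3.5 are tightly clustered, so GMRES converges rapidly for them. Our examples do not decide whether the ratio $M_i^L/B_i^L$ can be unbounded when $M_i^L$ stays close to one.

## Appendix

**Proposition A.1.** *Inequality (3.1) holds for all $a,a'>0$ and $\sigma\in\mathbb C$ with $|\sigma|^2\le aa'$.*

*Proof.* Both sides are homogeneous of degree two in $(a,a',\sigma)$, so we may take $a=1+h$ and $a'=1-h$ with $|h|<1$. Put

$$
t=|\sigma|^2\le1-h^2,\qquad X=\sqrt{1+h^2},\qquad Y=\sqrt{|1-\sigma|^2+h^2},
$$

$$
\Delta=X^2-Y^2=2\operatorname{Re}\sigma-t,\qquad
D=\big|1-\tfrac35\sigma\big|^2=1-\tfrac35\Delta-\tfrac6{25}t .
$$

Note that $D\ge4/25$.

Direct expansion gives $a^2\psi(\sigma/a)=\frac12\big[t-(a-|a-\sigma|)^2\big]$, and likewise for $a'$. The vectors $(a,a')/\sqrt2$ and $(|a-\sigma|,|a'-\sigma|)/\sqrt2$ have lengths $X$ and $Y$. The triangle inequality in $\mathbb R^2$ therefore yields

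$$
a^2\psi(\sigma/a)+a'^2\psi(\sigma/a')\le t-(X-Y)^2. \tag{A.1}
$$

Next, $\operatorname{Re}\big(\sigma^2(1-\tfrac35\bar\sigma)\big)=2(\operatorname{Re}\sigma)^2-t-\tfrac35t\operatorname{Re}\sigma$. Substituting $\operatorname{Re}\sigma=(\Delta+t)/2$, we find

$$
t+\operatorname{Re}\frac{\sigma^2}{1-\frac35\sigma}
=\frac{\frac12\Delta^2+\frac1{10}\Delta t-\frac1{25}t^2}{D}
=\frac{\frac9{16}\Delta^2-\big(\frac\Delta4-\frac t5\big)^2}{D}
\le\frac9{16}\,\frac{\Delta^2}D. \tag{A.2}
$$

We need two estimates involving $D$. First, since $|1-\frac35\sigma|\ge\frac25$,

$$
|2-\sigma|\le\tfrac53\big|1-\tfrac35\sigma\big|+\tfrac13\le\tfrac52\big|1-\tfrac35\sigma\big| .
$$

As $\Delta=\operatorname{Re}\big(\bar\sigma(2-\sigma)\big)$, this gives

$$
\Delta^2/D\le\tfrac{25}4\,t. \tag{A.3}
$$

Second, using $t\le1-h^2$ and then $Y^2\ge h^2$,

$$
D\ \ge\ \tfrac4{25}-\tfrac9{25}h^2+\tfrac35Y^2\ \ge\ \tfrac4{25}X^2+\tfrac25Y^2-\tfrac8{25}h^2 .
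$$

Since $\frac8{25}h^2\le2h^2D$, Cauchy's inequality implies

$$
(X+Y)^2\le\Big(\frac{25}4+\frac52\Big)\Big(\frac4{25}X^2+\frac25Y^2\Big)\le\frac{35}4(1+2h^2)\,D. \tag{A.4}
$$

From (A.4) and (A.3), together with $\frac47\ge\frac9{16}$ and $\frac{50}7\le8$, we obtain

$$
5(X-Y)^2=\frac{5\Delta^2}{(X+Y)^2}\ge\frac47(1-2h^2)\frac{\Delta^2}D\ge\frac9{16}\,\frac{\Delta^2}D-8h^2t. \tag{A.5}
$$

By (A.1), (A.2) and (A.5), the left hand side of (3.1) is at most

$$
\frac45t+\frac15\Big[\frac9{16}\frac{\Delta^2}D-5(X-Y)^2\Big]\le\frac45(1+2h^2)\,t\le\frac45\,\frac{1+h^2}{1-h^2}\,t .
$$

The last expression is the right hand side of (3.1). □
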